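\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ku}{\mathit{ku}}
\newcommand{\KU}{\mathit{KU}}
\newcommand{\ReLU}{\textnormal{ReLU}}

\begin{document}

\title{On decision regions and the exact minimum width\\ of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for $m\geq 2$ and $n\geq 25m$ there is an arrangement of $m+1$ decision regions in $\R^n$ that no neural network of width less than $n+m$ can reproduce, even approximately. This holds for every depth and every continuous monotonic activation function, and width $n+m$ suffices for ReLU. The result extends the obstruction of Beise, Dias Da Cruz and Schr\"oder \cite{BDS} from width $n$ to the optimal width. It implies that the upper bound $n+m$ of Hanin and Sellke \cite{HS} is the exact minimum width for uniform approximation of maps $[0,1]^n\to\R^m$ by ReLU networks whenever $n\geq 25m$. For $m\geq2$, this equality was known only for some $n\leq 8$. We also prove the lower bound $n+\lfloor m/2\rfloor+1$ for all $m\leq 2n$.
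\end{abstract}

\section{Introduction}

Neural networks with one sufficiently wide hidden layer approximate every continuous function on a compact set \cite{Cyb,Hor}. When the width is bounded and the depth is free, universal approximation survives only above a certain threshold. Below it there are topological restrictions which no number of layers removes, and these can be seen in the decision regions of the network \cite{NMH,BDS,Joh}.

For scalar ReLU networks the threshold is the input dimension plus one. For several outputs, the standard construction spends one more neuron per layer on each further output. It has been open whether these neurons are needed, even for two outputs once the input dimension exceeds eight. In this work we prove that all of them are needed as soon as the input dimension is at least $25$ times the output dimension. The obstruction sits where many decision regions meet.

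We fix the following notation. We write $\lVert\cdot\rVert$ for the Euclidean norm and $\lVert f\rVert_K:=\sup_{x\in K}\lVert f(x)\rVert$. A network function $F:\R^{d_0}\to\R^{d_L}$ has the form
\[
F(x)=W_L\,(A_{L-1}\circ\dots\circ A_1)(x)+b_L,\qquad A_j(x)=\sigma(W_jx+b_j),
\]
with $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$ and an activation function $\sigma:\R\to\R$ applied to each coordinate. Its \emph{width} is $\omega_F:=\max\{d_1,\dots,d_L\}$. \emph{Monotonic} means non-decreasing or non-increasing, so that $\ReLU(t)=\max\{t,0\}$ is included. We denote by $\omega_{\min}(\sigma,n,m)$ the least $w$ such that the network functions of width at most $w$ are uniformly dense in $C([0,1]^n,\R^m)$, and set it to $\infty$ if there is no such $w$. For a pointed space $X$, we write $\Sigma^cX$ for its $c$-fold suspension, $\pi^s_d(X)$ for its stable homotopy groups and $X_+$ for $X$ with a new, disjoint base point. Finally, $\Z_{(2)}$ is the ring of rationals with odd denominator and $\Z_2$ is the ring of $2$-adic integers.

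\section{Related work}

Since points at which several classes tie are central here, we use decision regions both without and with ties.

\begin{definition}
For $F=(F_0,\dots,F_m):\R^n\to\R^{m+1}$, the decision region and the closed decision region of class $j$ are
\[
C_j:=\{x: F_j(x)>F_k(x)\text{ for all }k\neq j\},\qquad
\widehat C_j:=\{x: F_j(x)\geq F_k(x)\text{ for all }k\}.
\]
Given sets $E_0,\dots,E_m\subset\R^n$, we say that $F$ \emph{avoids} $(E_0,\dots,E_m)$ if $\widehat C_j\cap E_j=\emptyset$ for every $j$.
\end{definition}

Thus $E_j$ is a set on which the answer $j$ is forbidden. Nguyen, Mukkamala and Hein \cite{NMH} proved that certain narrow networks have connected decision regions. Our starting point is the following theorem of Beise, Dias Da Cruz and Schr\"oder.

\begin{theorem}[Theorem 2, \cite{BDS}]\label{thmBDS}
Let $F$ be a network function on $\R^n$ with $\omega_F\leq n$, whose activation function is ReLU or is continuous and strictly monotonic. Then no decision region of $F$ has a bounded connected component.
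\end{theorem}

In particular, such a network with two outputs cannot avoid a pair $(E_0,E_1)$ of concentric spheres. The theorem yields $\omega_{\min}\geq n+1$; see also Johnson \cite{Joh} and, for a recent proof, Ren and Lim \cite{RL}. For ReLU, Hanin and Sellke \cite{HS} showed that
\begin{equation}\label{eqHS}
n+1\leq\omega_{\min}(\ReLU,n,m)\leq n+m.
\end{equation}
The upper bound also holds for leaky ReLU and several other variants \cite{YZZ}. In $L^p$ norms the minimum width is known exactly and is at most $\max\{n+1,m\}$ \cite{PYLS,KMP}.

For the uniform norm, the gap in \eqref{eqHS} has narrowed slowly. For monotonic activations and $m\leq 2n$, the general lower bound is $\max\{n,m\}+1$ \cite{KMP,RCG}. Hwang \cite{Hw1} reduced the problem to approximation by projections of embeddings, a subject with a long history in topology (cf.\ \cite{AM}). He proved that $\omega_{\min}(\ReLU,2,2)=4$ and
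\begin{equation}\label{eqHwang}
\omega_{\min}(\ReLU,n,m)\leq\max\{2n+1,m\}+1.
\end{equation}
In \cite{Hw2} he used the Borsuk--Ulam theorem to obtain exact values in the stronger $C^1$ norm. The work closest to ours is that of Chu and Weinkove \cite{CW}. From immersions of $\RP^{n-1}$ into $\R^n$ they deduce
\begin{equation}\label{eqCW}
\omega_{\min}(\ReLU,n,m)=n+m\qquad\text{for } n\in\{2,3,4,7,8\},\ 1\leq m\leq n.
\end{equation}
Such immersions exist for no other $n\geq 2$. For large $n$ and $m\leq n$, we know of no earlier lower bound above $n+1$.

Our main result, Theorem \ref{thmMain}, replaces the two concentric spheres by $m+1$ compact sets which cannot be avoided with width $n+m-1$. It gives the equality in \eqref{eqCW} for all $n\geq 25m$. Instead of double points, we use the framed bordism class of the set where all classes tie. The tools are classical: the Pontryagin--Thom construction, the metastable description of iterated suspensions \cite{May,Mil}, and Adams' computations in $K$-theory \cite{Ad62,Ad74}. For the remaining dimensions, Theorem \ref{thmAll} adapts the antipodal argument of \cite{Hw2,CW} to give $\omega_{\min}\geq n+\lfloor m/2\rfloor+1$ for all $m\leq 2n$.

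\section{Results}

In general position, $m+1$ decision regions in $\R^n$ meet along a manifold of dimension $d=n-m$ with a framed normal bundle. For a network of width $n+c$, we shall see that this framed manifold fits into $\R^{d+c}$. For $c=0$ it then has no compact component, which is the phenomenon behind Theorem \ref{thmBDS}. To reach $c=m-1$, we construct framed manifolds in $\R^n$ which, together with a map to an auxiliary space, cannot be moved into $\R^{n-1}$ by any bordism.

The first lemma is all that we use about networks in our lower bounds. It is well known, cf.\ \cite{Joh,BDS,Hw1,CW}. Let $\iota:\R^n\to\R^w$ be the inclusion of the first $n$ coordinates and $p:\R^w\to\R^m$ the projection to the first $m$.

\begin{lemma}\label{lemDiffeo}
Let $w\geq\max\{n,m\}$, and let $F:\R^n\to\R^m$ be a network function with continuous monotonic activation and $\omega_F\leq w$. For every compact $K\subset\R^n$ and $\varepsilon>0$ there is a smooth diffeomorphism $\Phi$ of $\R^w$ with $\lVert p\Phi\iota-F\rVert_K<\varepsilon$.
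\end{lemma}

\begin{proof}
A sign can be absorbed in the weights, so let $\sigma$ be non-decreasing. Pad all weights and biases with zeros to sizes $w\times w$ and $w$. For $t>0$ replace $W_j$ by $W_j+tI$, and replace $\sigma$ by its mollification at scale $t$ plus $t\cdot\mathrm{id}$. The new activation is smooth with derivative at least $t$, and the new matrices are invertible for small $t$. Hence the new network $\Phi_t$ is a diffeomorphism of $\R^w$. As $t\to0$, $p\Phi_t\iota$ tends to $F$ uniformly on $K$.
\end{proof}

\begin{definition}
A pair $(n,m)$ with $2\leq m<n$ is called \emph{critical} if there are a pointed CW complex $X$ and an element of $\pi_n(\Sigma^mX)$ whose stable class in $\pi^s_{n-m}(X)$ is not in the image of $\pi_{n-1}(\Sigma^{m-1}X)$.
\end{definition}

For instance, the Hopf map $S^3\to S^2$ shows that $(3,2)$ is critical, with $X=S^0$. Replacing $X$ by $\Sigma^{m'-m}X$ gives
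\begin{equation}\label{eqMono}
(n,m')\text{ critical and }2\leq m\leq m'\quad\Longrightarrow\quad (n,m)\text{ critical}.
\end{equation}

\begin{proposition}\label{propNet}
Let $(n,m)$ be critical. Then there are compact sets $E_0,\dots,E_m\subset(0,1)^n$ with $E_0\cap\dots\cap E_m=\emptyset$ such that no network function $F:\R^n\to\R^{m+1}$ with continuous monotonic activation and $\omega_F\leq n+m-1$ avoids $(E_0,\dots,E_m)$.
\end{proposition}

\begin{proof}
Put $d=n-m$, $c=m-1$ and $w=n+c$. The natural map $\Sigma^m(X_+)\to\Sigma^mX$ has a right homotopy inverse. Hence there is also an $\alpha\in\pi_n(\Sigma^m(X_+))$ whose stable class does not come from $\pi_{d+c}(\Sigma^c(X_+))$. By the Pontryagin--Thom construction, $\pi_{d+i}(\Sigma^i(X_+))$ is the bordism group of closed $d$-dimensional submanifolds of $\R^{d+i}$ with a normal framing and a map to $X$. Suspension corresponds to the inclusion $\R^{d+i}\subset\R^{d+i+1}$, with the new direction added to the framing. Represent $\alpha$ by $M\subset(0,1)^n$ and $\varphi:M\to X$.

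Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto $V=\{y:\sum y_j=0\}$, and identify $V$ with $\R^m$. Choose a closed tubular neighbourhood $T\cong M\times\Delta^m$ of $M$ in $(0,1)^n$, where $\Delta^m$ is the standard simplex. Let $t=(t_0,\dots,t_m):T\to\Delta^m$ be the barycentric coordinates. We arrange that $M$ is the zero set of $\Pi t$ and is framed by the differential of $\Pi t$. The map $\varphi$ extends to $T$ by projection. Set
\[
E_j:=\{x\in T:t_j(x)=0\}.
\]
These sets have empty intersection, and their union is $\partial T$.

Suppose that a network $F$ as in the statement avoids them. We claim that for $x\in\partial T$ the segment from $\Pi t(x)$ to $\Pi F(x)$ misses $0$. Indeed, $\Pi t(x)\neq0$, so otherwise $F(x)=a(1,\dots,1)-a't(x)$ for some $a\in\R$ and $a'\geq0$. If $x\in E_j$, this gives $x\in\widehat C_j$, which is excluded.

By compactness, the claim remains true when $\Pi F$ is replaced by a map $g$ that is close enough to it on $T$. By Lemma \ref{lemDiffeo} we may take $g=p\Phi\iota$. By Sard's theorem, after composing $\Phi$ with a small translation, $0$ is a regular value of $g$. Then $M'=T\cap g^{-1}(0)$ is a closed manifold in the interior of $T$, framed by $dg$. The linear homotopy from $\Pi t$ to $g$ has no zero on $\partial T$. Making it transverse to $0$ gives a framed bordism from $M$ to $M'$ inside $T\times[0,1]$. Thus $(M',dg,\varphi)$ also represents $\alpha$.

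Let $q:\R^w=\R^n\times\R^c\to\R^c$ be the projection. Along $M'$ we have $d(p\Phi)=dg+B\,dq$ for some matrix-valued function $B$, where $dg$ acts on the factor $\R^n$. So $(d(p\Phi),dq)$ is a framing of $M'$ in $\R^w$. Scaling $B$ to zero shows that it represents $\Sigma^c\alpha$.

Now transport this framed manifold, and its map to $X$, by $\Phi$. Its class changes at most by a sign, since $\Phi$ extends to a homeomorphism of $S^w$. The manifold $\Phi(M')$ lies in $p^{-1}(0)\cong\R^{d+c}$ and is framed by $(dp,d(q\Phi^{-1}))$. We repeat the scaling argument with the roles of $p$ and $q$ exchanged. It shows that, up to permutations of coordinates and of frame vectors, this is the $m$-fold suspension of $\Phi(M')\subset\R^{d+c}$, framed by the restriction of $d(q\Phi^{-1})$. Permutations change the stable class at most by a sign. Hence the stable class of $\alpha$ comes from $\pi_{d+c}(\Sigma^c(X_+))$, a contradiction.
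\end{proof}

It remains to find critical pairs. We first turn this into a stable problem. For a pointed space or a spectrum $Z$, and $1\leq j\leq\infty$, let
\[
D_jZ:=S^{j-1}_+\wedge_{\Z/2}(Z\wedge Z),
\]
where $\Z/2$ acts antipodally on the sphere and by the swap $\tau$ on $Z\wedge Z$. These objects filter $D_\infty Z$, with $D_jZ/D_{j-1}Z\simeq\Sigma^{j-1}Z\wedge Z$. We call the image of a class in this quotient its \emph{top component}.

\begin{proposition}\label{propMeta}
Let $m,r\geq2$ and $d\leq3r-2$, and let $Z$ be a spectrum with $\pi_iZ=0$ for $i<r$. If $\pi_d(D_mZ)$ and $\pi_d(D_{m-1}Z)$ have different images in $\pi_d(D_\infty Z)$, then $(d+m,m)$ is critical.
\end{proposition}

\begin{proof}
The hypothesis forces $d\geq2r$. For every $(r-1)$-connected CW complex $Y$ there are isomorphisms
\begin{equation}\label{eqMeta}
\pi_d(\Omega^j\Sigma^jY,Y)\cong\pi_d^s(D_jY),\qquad 1\leq j\leq\infty,
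\end{equation}
natural in $Y$ and compatible with increasing $j$, cf.\ \cite{Mil}. We recall the reason. May's model of $\Omega^j\Sigma^jY$ \cite{May} has a filtration $\mathcal F_1\subset \mathcal F_2\subset\cdots$, natural in $Y$ and $j$, with $\mathcal F_1\simeq Y$, $\mathcal F_2/\mathcal F_1\simeq D_jY$ and $(\mathcal F_k,\mathcal F_{k-1})$ a $(kr-1)$-connected pair. For $d\leq3r-2$ the left side of \eqref{eqMeta} is therefore $\pi_d(\mathcal F_2,\mathcal F_1)$. Homotopy excision \cite[Proposition 4.28]{Hat} identifies this with $\pi_d(D_jY)$, which is stable by Freudenthal's theorem.

Let $Y$ be a CW model of $\Omega^\infty Z$. The composite $\pi_iY\to\pi_i^sY\to\pi_iZ$ is an isomorphism. By Freudenthal's theorem, $\Sigma^\infty Y\to Z$ is thus bijective on $\pi_i$ for $i<2r$ and onto for $i=2r$. Its cofibre is $2r$-connected, so the cofibre of $\Sigma^\infty D_jY\to D_jZ$ is $3r$-connected. Hence $\pi^s_d(D_jY)\cong\pi_d(D_jZ)$.

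Choose $\theta\in\pi_d(D_mZ)$ whose image in $\pi_d(D_\infty Z)$ does not come from $D_{m-1}Z$. View it as an element of $\pi_d(\Omega^m\Sigma^mY,Y)$, and attach a cell along its boundary to form $X=Y\cup_{\partial\theta}e^d$. The quotient $D_jX/D_jY$ is $(d+r-1)$-connected and $r\geq 2$. So \eqref{eqMeta}, applied to $X$, gives
\[
\pi_d(\Omega^j\Sigma^jX,X)\cong\pi^s_d(D_jX)\cong\pi^s_d(D_jY)\cong\pi_d(D_jZ).
\]
The boundary of $\theta$ vanishes in $X$, so $\theta$ is the image of some $\alpha\in\pi_d(\Omega^m\Sigma^mX)$. Suppose that the stable class of $\alpha$ came from $\pi_d(\Omega^{m-1}\Sigma^{m-1}X)$. Passing to the relative groups, the image of $\theta$ in $\pi_d(D_\infty Z)$ would come from $D_{m-1}Z$, contrary to its choice.
\end{proof}

We shall apply this to a suspension of connective complex $K$-theory $\ku$. From now on, $\ku$ and periodic $K$-theory $\KU$ are localized at $2$. Both are $E_\infty$ ring spectra, and $\pi_*\ku=\Z_{(2)}[\beta]$ with $\beta$ of degree $2$. Put $R=\ku\wedge\ku$, and let $u,v\in\pi_2R$ be the classes $\beta$ of the two factors. Then $\pi_1R=0$ and $\pi_*R\otimes\Q=\Q[u,v]$, and $\tau$ exchanges $u$ and $v$. We use two results of Adams \cite[Part III, \S17]{Ad74}. For the second one in this form, see \cite[\S3.2]{BOSS}.
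\begin{enumerate}
\item[(A1)] The mod $2$ Hurewicz homomorphism is injective on the torsion subgroup of $\pi_*R$. As it sends $u$ and $v$ to zero, a torsion element of the ideal $(u,v)\subset\pi_*R$ is zero.
\item[(A2)] The image of $\pi_{2i}R$ in $\Q[u,v]$ consists of the homogeneous polynomials $h$ of degree $i$ with $2^ih\in\Z_{(2)}[u,v]$ and $h(1,k)\in\Z_{(2)}$ for all $k\in\Z_{(2)}^\times$.
\end{enumerate}
Let $\nu_i$ be the exponent of $2$ in $8^i\,i!$, and put $N_J=\lfloor\nu_{2J}/2\rfloor+1$ for $J\geq0$. We have $\nu_{2J+2}\geq\nu_{2J}+7$, and $\nu_{2J}\leq 8J-1$ for $J\geq1$. Therefore
\begin{equation}\label{eqN}
\nu_{2J}+1\leq 2N_J\leq\nu_{2J}+2,\qquad N_0=1,\qquad N_{J+1}\geq N_J+3,\qquad N_J\leq4J+1.
\end{equation}
The next lemma is the reason why a linear relation between $n$ and $m$ will be enough.

\begin{lemma}\label{lemAlg}
If $x\in\pi_{4N_J}R$ and $\tau x=-x$, then $uv\,x\in(1-\tau)\pi_{4N_J+4}R$.
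\end{lemma}

\begin{proof}
Write $N=N_J$ and $\Lambda=\Z_{(2)}[k,k^{-1}]$. Call a rational Laurent polynomial \emph{integral} if it maps $\Z_2^\times$ to $\Z_2$. By (A2) and continuity, the image of $x$ is $(uv)^Nf(v/u)$, where $f$ is integral, has exponents in $[-N,N]$ and satisfies $2^{2N}f\in\Lambda$ and $f(k^{-1})=-f(k)$. Consider the integral Laurent polynomials
\[
z=\frac{k-k^{-1}}8,\qquad y=\frac{k+k^{-1}-2}4,\qquad O_j=\binom{z+j}{2j+1},\qquad B_j=\binom{z+j+1}{2j+2}\qquad(j\geq0).
\]
The substitution $k\mapsto k^{-1}$ fixes $y$ and changes the signs of $z$ and $O_j$. It sends $B_j$ to $\binom{z+j}{2j+2}$, so Pascal's rule gives
\begin{equation}\label{eqPascal}
B_j(k)-B_j(k^{-1})=O_j(k).
\end{equation}
The elements $2^{\nu_{2j+1}}O_j$ and $2^{\nu_{2j+1}+2}yO_j$ lie in $\Lambda$. Their leading terms are unit multiples of $k^{2j+1}$ and $k^{2j+2}$. Hence they form a $\Z_{(2)}$-basis of the elements of $\Lambda$ that change sign under the substitution. We obtain a finite expansion
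\begin{equation}\label{eqExp}
f=\sum_j(a_j+a_j'y)O_j,\qquad a_j\in2^{\nu_{2j+1}-2N}\Z_{(2)},\quad a_j'\in2^{\nu_{2j+1}+2-2N}\Z_{(2)},
\end{equation}
in which every term has exponents in $[-N,N]$. For $j\geq J$ we have $\nu_{2j+1}\geq\nu_{2J}+3>2N$, so $a_j,a'_j\in2\Z_{(2)}$.

Moreover, all $a_j,a_j'$ lie in $\Z_{(2)}$. To see this, let $i\geq1$. The number $1+16i^2$ has a square root $\rho\in\Z_2^\times$. At the two points $k=4i\pm\rho$ we have $z=i$ and $y=(\pm\rho-1)/2$, and these values of $y$ differ by a unit. There $O_{i-1}=1$, and $O_j=0$ for $j\geq i$. Since $f$ is integral, induction on $i$ shows that $a_{i-1},a'_{i-1}\in\Z_{(2)}$.

It follows that
\[
g:=\sum_{j<J}(a_j+a_j'y)B_j+\frac12\sum_{j\geq J}(a_j+a_j'y)O_j
\]
is integral, and $g(k)-g(k^{-1})=f(k)$ by \eqref{eqPascal}. Its exponents lie in $[-N,N]$, because $2J+1\leq N$. Also $2^{2N+1}g\in\Lambda$: for the first sum this follows from $\nu_{2J}+2\leq2N+1$, and for the second from \eqref{eqExp}. By (A2), $u^Nv^{N+1}g(v/u)$ is the image of some $\gamma\in\pi_{4N+2}R$. The element
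\[
uv\,x-(1-\tau)(u\gamma)=uv\,x-u\gamma+v\,\tau\gamma
\]
vanishes rationally and lies in $(u,v)$. By (A1) it is zero.
\end{proof}

Below, equivariant maps are maps of spectra with $\Z/2$-action, in the Borel sense. With the swap action, $R$ is a ring spectrum in this category. Let $\lambda$ be the real sign representation. For even integers $\delta$ and $\ell$, let $S^{\delta,\ell}$ be the sphere of the virtual representation $(\delta-\ell)+\ell\lambda$. It has dimension $\delta$, and its involution has degree $+1$. We call a class in $\pi_\delta R$ \emph{unimodular} if the multiplication $R\to\ku$ sends it to a generator of $\pi_\delta\ku\cong\Z_{(2)}$. Products of unimodular classes are unimodular.

\begin{lemma}\label{lemMult}
There are equivariant maps $S^{4,2}\to R$ and $S^{2,2}\to R$ whose underlying classes are unimodular. The first has underlying class $\pm uv$.
\end{lemma}

\begin{proof}
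The first map is $\beta\wedge\beta:S^2\wedge S^2\to R$.

For the second, regard $\CP^1$ as the projective line of the regular representation $\C[\Z/2]$, with the induced involution $\tau$. For a vector bundle $\xi$ on $\CP^1$, let $\xi^{(2)}=\xi\oplus\tau^*\xi$. This is the equivariant bundle pulled back from $\xi\times\xi$ along $x\mapsto(x,\tau x)$. Let $H$ be the hyperplane bundle and $H'$ a line bundle with $H\oplus H'\cong\C^2$. The Euler sequence gives equivariant isomorphisms $T\CP^1\oplus\C\cong H\otimes\C[\Z/2]\cong H^{(2)}$. Hence
\[
T\CP^1\oplus\R^2\oplus H'^{(2)}\cong(\C^2)^{(2)}\cong\R^4\oplus4\lambda .
\]
The stable Pontryagin--Thom collapse, the map $x\mapsto(x,\tau x)$ and the Thom class $\mathrm{Th}(H')\to\Sigma^2\ku$ now give equivariant maps
\[
S^{2+4\lambda}\longrightarrow\mathrm{Th}(H'^{(2)})\longrightarrow\mathrm{Th}(H')\wedge\mathrm{Th}(H')\longrightarrow\Sigma^2\ku\wedge\Sigma^2\ku=S^{2+2\lambda}\wedge R .
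\]
Desuspending yields $S^{2,2}=S^{2\lambda}\to R$. The image of its underlying class in $\pi_2\ku$ is, up to sign, $\beta$ times the Todd genus of $\CP^1$. This genus is $1$.
\end{proof}

\begin{lemma}\label{lemExtend}
Let $s\geq2$, and let $\delta\geq14s-22$ and $\ell$ be even. Then there is an equivariant map $S^{2s-1}_+\wedge S^{\delta,\ell}\to R$ whose restriction to a point of the antipodal sphere $S^{2s-1}$ is unimodular.
\end{lemma}

\begin{proof}
For even $\delta$, let $P(i,\delta)$ be the statement that for every even $\ell$ there is an equivariant map $\zeta:S^i_+\wedge S^{\delta,\ell}\to R$ which is unimodular at a fixed point of $S^0\subset S^i$.

We use obstruction theory on $S^\infty$, which has one free orbit of cells in each dimension. Since $\ell$ is even, the involution on the coefficient groups $\pi_{\delta+i}R$ is $\tau$. The coboundary is $1-\tau$ on cochains of even degree and $1+\tau$ on those of odd degree. The obstruction to extending $\zeta$ over $S^{i+1}$ is a cocycle $o(\zeta)\in\pi_{\delta+i}R$ of degree $i+1$. So for even $i\geq2$ it satisfies $\tau o(\zeta)=-o(\zeta)$, and by altering $\zeta$ on the $i$-cells it can be changed by any element of $(1-\tau)\pi_{\delta+i}R$. Multiplying $\zeta$ by the first map of Lemma \ref{lemMult} multiplies $o(\zeta)$ by $\pm uv$. This leads to three rules.
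\begin{enumerate}
\item[(a)] $P(i,\delta)$ implies $P(i,\delta+2)$. For this, multiply by the second map of Lemma \ref{lemMult}.
\item[(b)] If $i$ is odd, $P(i,\delta)$ implies $P(i+1,\delta+4)$. Here $o(\zeta)$ lies in a homotopy group of odd degree, so it is torsion, and $uv\,o(\zeta)=0$ by (A1).
\item[(c)] If $i\geq2$ is even and $\delta+i=4N_J$, then $P(i,\delta)$ implies $P(i+1,\delta+4)$. Here $uv\,o(\zeta)$ is a coboundary by Lemma \ref{lemAlg}.
\end{enumerate}
The unit $1\in\pi_0R$ is fixed by $\tau$, and $\pi_1R=0$. So $P(2,0)$ holds, and (a) and (c) give $P(2,2)$ and $P(3,6)$. This is the case $J=0$ of
\begin{equation}\label{eqInd}
P(2J+3,\ 4N_J-2J+2).
\end{equation}
Assume \eqref{eqInd} for $J$. Rule (b) gives $P(2J+4,4N_J-2J+6)$. As $N_{J+1}\geq N_J+3$, rule (a) then gives $P(2J+4,4N_{J+1}-2J-4)$, and rule (c) gives \eqref{eqInd} for $J+1$.

Finally take $J=s-2$. By \eqref{eqN}, $4N_J-2J+2\leq14J+6=14s-22$, and rule (a) completes the proof.
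\end{proof}

\begin{proposition}\label{propCrit}
Let $s\geq2$, and let $d\geq48s-53$ be odd. Then $(d+2s,2s)$ and $(d+2s-1,2s-1)$ are critical.
\end{proposition}

\begin{proof}
Let $r$ be the largest even integer for which $\delta:=d+1-2s-2r\geq14s-22$. Then $\delta\leq14s-20$, that is, $2r\geq d+21-16s$. The assumption on $d$ gives
\begin{equation}\label{eqRange}
d\leq3(r-1)-2 .
\end{equation}
In particular $r\geq 16$. Put $Z=\Sigma^r\ku$, so that $Z\wedge Z=S^{r+r\lambda}\wedge R$.

The free $\Z/2$-manifold $S^{2s-1}$ has stable tangent bundle $2s\lambda-1$. Atiyah duality for this manifold (see \cite[II.7 and III.5]{LMS}) therefore gives
\[
\pi_d(D_{2s}Z)\cong[S^{2s-1}_+\wedge S^{d+1-2s\lambda},Z\wedge Z]^{\Z/2}
=[S^{2s-1}_+\wedge S^{\delta,-2s-r},R]^{\Z/2}.
\]
Under this isomorphism the top component corresponds, up to sign, to the restriction to a point. By Lemma \ref{lemExtend}, there is a $\theta\in\pi_d(D_{2s}Z)$ whose top component $h\in\pi_\delta R$ is unimodular.

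We detect $\theta$ in $K$-theory. The map $\ku\to\KU$ and Bott periodicity give a map $Z\to\KU$. Since $\KU$ is an $E_\infty$ ring spectrum, the product $Z\wedge Z\to\KU$ is equivariant for the trivial action on $\KU$. It induces homomorphisms
\[
\kappa_j:\pi_d(D_jZ)\longrightarrow\KU_d(\RP^{j-1}),
\]
compatible with increasing $j$ and with top components. Let $\kappa$ denote $\kappa_j$ followed by the map to $\KU_d(\RP^\infty)$. It depends only on the image of a class in $\pi_d(D_\infty Z)$.

For odd $d$ we have $\KU_d(\RP^\infty)\cong\Z/2^\infty$, as follows by universal coefficients from $\widetilde K^0(\RP^{2i})\cong\Z/2^i$ \cite{Ad62}. The Atiyah--Hirzebruch spectral sequence collapses, and each cell of odd dimension contributes one $\Z/2$. Consequently, for $i\geq 1$:
\begin{enumerate}
\item[(K1)] The image of $\KU_d(\RP^{2i})$ is the subgroup of order $2^i$.
\item[(K2)] The image of a class in $\KU_d(\RP^{2i-1})$ has order $2^i$ if its top component in $\widetilde{\KU}_d(S^{2i-1})\cong\Z_{(2)}$ is a unit, and smaller order otherwise.
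\end{enumerate}
By (K2), $\kappa(\theta)$ has order $2^s$. By (K1), all values of $\kappa$ on $\pi_d(D_{2s-1}Z)$ have order at most $2^{s-1}$. Proposition \ref{propMeta} shows that $(d+2s,2s)$ is critical.

For the second pair we use $2\theta$. In the spectral sequence of the filtration $D_jZ$, the first differential is, up to sign, $1-\tau$ on the cells of odd dimension and $1+\tau$ on those of even dimension. Since $h$ is the top component of $\theta$, it is a cycle. Thus $\tau h=h$, and $2h=(1+\tau)h$ is a boundary. In other words, some $\theta_0\in\pi_d(D_{2s}Z)$ has top component $2h$ and vanishes in $D_{2s+1}Z$. Then $2\theta-\theta_0$ comes from a class $\theta_1\in\pi_d(D_{2s-1}Z)$, and $\kappa(\theta_1)=2\kappa(\theta)$ has order $2^{s-1}$. The class $\theta_1$ is torsion, because $d$ is odd and the rational homology of $S^{2s-2}_+\wedge Z\wedge Z$ lies in even degrees.

Let $Z'$ be the fibre of the rationalization $Z\to Z_\Q$. It is rationally trivial, and $\pi_iZ'=0$ for $i<r-1$. Define $\kappa$ for $Z'$ by composing with $Z'\to Z$. The cofibre of $Z'\wedge Z'\to Z\wedge Z$ is a rational spectrum, and hence so is that of $D_{2s-1}Z'\to D_{2s-1}Z$. The torsion class $\theta_1$ therefore lifts to $\pi_d(D_{2s-1}Z')$. So $\kappa$ takes a value of order $2^{s-1}$ on this group.

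On the other hand, $\pi_d(D_{2s-2}Z')$ is a torsion group. The images of its elements in $\KU_d(\RP^{2s-3})$ thus have top component zero. By (K2), all values of $\kappa$ on this group have order less than $2^{s-1}$. By \eqref{eqRange}, Proposition \ref{propMeta} applies to $Z'$ and shows that $(d+2s-1,2s-1)$ is critical.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thmMain}
Let $m\geq2$ and $n\geq25m$. There are compact sets $E_0,\dots,E_m\subset(0,1)^n$ with the following properties.
\begin{enumerate}
\item For every network function $F:\R^n\to\R^{m+1}$ with continuous monotonic activation and $\omega_F\leq n+m-1$, there is a class $j$ whose closed decision region $\widehat C_j$ meets $E_j$.
\item Some ReLU network function of width at most $n+m$ avoids $(E_0,\dots,E_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m'$ be the least integer with $m'\geq\max\{m,3\}$ for which $d=n-m'$ is odd, and put $s=\lceil m'/2\rceil\geq 2$. If $m\geq3$, then $m'\leq m+1$ and
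\[
m'+48s-53\leq25m'-29\leq25m-4\leq n.
\]
If $m=2$, then $s=2$ and $m'+48s-53\leq47\leq n$. In both cases $d\geq48s-53$, so $(n,m')$ is critical by Proposition \ref{propCrit}. By \eqref{eqMono}, so is $(n,m)$. Proposition \ref{propNet} now provides sets with empty intersection that satisfy the first assertion.

With $\Pi$ and $V\cong\R^m$ as in the proof of that proposition, define
\begin{equation}\label{eqTarget}
f:[0,1]^n\to V\subset\R^{m+1},\qquad f(x)=\Pi\big(\operatorname{dist}(x,E_0),\dots,\operatorname{dist}(x,E_m)\big).
\end{equation}
On $E_j$ the $j$-th distance vanishes and some other distance does not, so $f_j<\max_kf_k$ there. By compactness, every map that is uniformly close enough to $f$ avoids $(E_0,\dots,E_m)$. By \eqref{eqHS}, there is such a ReLU network function with values in $V$ and width at most $n+m$. The inclusion $V\subset\R^{m+1}$ can be absorbed in its last layer.
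\end{proof}

As with Theorem \ref{thmBDS}, the statement on decision regions yields a bound on the minimum width.

\begin{corollary}\label{corWidth}
Let $m\geq1$ and $n\geq25m$. Then $\omega_{\min}(\sigma,n,m)\geq n+m$ for every continuous monotonic $\sigma$. For ReLU and leaky ReLU,
\[
\omega_{\min}(\sigma,n,m)=n+m .
\]
\end{corollary}

\begin{proof}
Let $m\geq2$. A network of width at most $n+m-1$ that is close to the map \eqref{eqTarget} would, when composed with $V\subset\R^{m+1}$, contradict Theorem \ref{thmMain}. The case $m=1$ is known \cite{Joh}, and is also contained in Theorem \ref{thmAll} below. The upper bounds are those of \cite{HS,YZZ}.
\end{proof}

\begin{remark}
The closed decision region of class $j$ of the classifier \eqref{eqTarget} has positive distance from $E_j$. So there is an $\eta>0$ such that no network as in the first part of Theorem \ref{thmMain} keeps each $\widehat C_j\cap[0,1]^n$ within distance $\eta$ of the corresponding region of $f$. It matters here that the classes meet. Pairwise disjoint compact sets $K_0,\dots,K_m$ can always be labelled correctly with ReLU layers of width $n+1$: by \eqref{eqHS}, take a scalar network $g$ with $|g-j|<1/2$ on $K_j$, and put $F_j=2jg-j^2$.
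\end{remark}

\begin{remark}
By \eqref{eqHwang}, the equality in Corollary \ref{corWidth} fails for ReLU when $n\geq2$ and $m\geq n+3$. The condition $n\geq25m$ is therefore optimal up to the constant factor.
\end{remark}

Outside this range, at least half of the additional neurons are still needed. The proof follows the idea of \cite{Hw2,CW} of identifying antipodal points of a sphere. We use a sphere of lower dimension, for which general position can replace the immersion of a projective space.

\begin{theorem}\label{thmAll}
For every continuous monotonic $\sigma$ and all $1\leq m\leq2n$,
\[
\omega_{\min}(\sigma,n,m)\geq n+\lfloor m/2\rfloor+1 .
\]
In particular, $\omega_{\min}(\ReLU,n,2)=n+2$ for every $n\geq 1$.
\end{theorem}

\begin{proof}
Put $q=\lceil m/2\rceil$, $l=\lfloor m/2\rfloor$ and $k=n-q\geq0$. The open set $U=(\R^{k+1}\setminus\{0\})\times\R^{q-1}\subset\R^n$ is diffeomorphic to $S^k\times\R^q$. In the coordinates $(e,t)\in S^k\times\R^q$, define $f:U\to\R^q\times\R^l=\R^m$ by
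\[
f(e,t)=\Big(t,\ \big(e^TQ_ie+e^TB_it\big)_{i=1,\dots,l}\Big),
\]
with symmetric $Q_i\in\R^{(k+1)\times(k+1)}$ and with $B_i\in\R^{(k+1)\times q}$. For $c\in\R^l$ write $Q_c=\sum c_iQ_i$ and $B_c=\sum c_iB_i$. We choose the matrices such that
\begin{equation}\label{eqBad}
Q_ce\in\R e,\qquad B_c^Te=0
\end{equation}
has no solution $(e,c)\in S^k\times S^{l-1}$. This is possible because, for fixed $(e,c)$, \eqref{eqBad} consists of $k+q$ independent linear conditions on the matrices, while $(e,c)$ ranges over a manifold of dimension $k+l-1<k+q$. The matrices that admit a solution thus form a null set.

Let $a(e)\in U$ be the point with coordinates $(e,0)$. The map $(x,y)\mapsto f(x)-f(y)$ vanishes at $(a(e),a(-e))$, and its differential $G_e:\R^{2n}\to\R^m$ at this point is onto. Indeed, if $(b,c)\in\R^q\times\R^l$ is orthogonal to the image of $G_e$, then $Q_ce\in\R e$ and $b+B_c^Te=b-B_c^Te=0$. Hence $b=0$ and \eqref{eqBad} holds, so $c=0$.

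For $e\in S^k$ and $\xi$ in the closed unit ball $\mathbb B^m$, set
\[
(x,y)=(a(e),a(-e))+\eta\,G_e^T(G_eG_e^T)^{-1}\xi .
\]
Since $G_{-e}(y',x')=-G_e(x',y')$, replacing $(e,\xi)$ by $(-e,-\xi)$ exchanges $x$ and $y$. Also $f(x)-f(y)=\eta\xi+O(\eta^2)$ uniformly. Fix $\eta>0$ so small that $x$ and $y$ are always distinct points of a compact set $K\subset U$, and $\langle f(x)-f(y),\xi\rangle\geq\eta/2$ for $\lVert\xi\rVert=1$. Extend $f|_K$ continuously to a cube. The choice of the cube does not affect $\omega_{\min}$.

Suppose that width $w=n+l=m+k$ were sufficient. Lemma \ref{lemDiffeo} then gives a diffeomorphism $\Phi$ of $\R^w$ with $\lVert p\Phi\iota-f\rVert_K<\eta/4$. The map
\[
\Psi:S^k\times \mathbb B^m\to\R^{m+k},\qquad\Psi(e,\xi)=\Phi\iota(x)-\Phi\iota(y),
\]
is odd, has no zero, and satisfies $\langle p\Psi(e,\xi),\xi\rangle>0$ for $\lVert\xi\rVert=1$. Extend it to $\mathbb B^{k+1}\times S^{m-1}$ by
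\[
\Psi(\rho e,\xi)=\rho\,\Psi(e,\xi)+(1-\rho)(\xi,0),\qquad0\leq\rho\leq1 .
\]
On this set $\langle p\Psi,\xi\rangle$ is still positive. We have obtained an odd map without zeros from $\partial(\mathbb B^{k+1}\times \mathbb B^m)\cong S^{m+k}$ to $\R^{m+k}$, contradicting the Borsuk--Ulam theorem. The last assertion follows with \eqref{eqHS}.
\end{proof}

\begin{example}
The benchmark data in the experiments of \cite{BDS} have $n=784$ inputs, with $10$ outputs for MNIST and $26$ for EMNIST letters. In both cases the earlier lower bound on the minimum width is $785$. Corollary \ref{corWidth} gives
\[
\omega_{\min}(\ReLU,784,10)=794,\qquad\omega_{\min}(\ReLU,784,26)=810 .
\]
These values concern the worst continuous target in the given dimensions. They are consistent with the observation in \cite{BDS} that much narrower networks fit those finite data sets.
\end{example}

\section{Conclusion}

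The restrictions on decision regions of networks with monotonic activation do not end when the width exceeds the input dimension $n$. Where $m+1$ classes meet and $n\geq25m$, they persist up to width $n+m-1$, and for ReLU they disappear at width $n+m$. This determines the minimum width for uniform approximation in that range and shows that the construction of \cite{HS} is optimal there. For two outputs we have determined the minimum width in every input dimension.

For $3\leq m<2n$ and $n<25m$, a gap remains in general between Theorem \ref{thmAll} and the upper bounds \eqref{eqHS} and \eqref{eqHwang}. We have not tried to optimize the constant $25$, and by Proposition \ref{propNet} every further critical pair gives another exact value. Our sets $E_j$ come from an existence proof, so we report no numerical experiments. It would be useful to have explicit examples, and to know how large a margin they allow.

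\end{document}
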